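\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\bC}{\mathbb C}
\newcommand{\bT}{\mathbb T}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\PP}{\mathrm P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\la}{\lambda}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent
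{\Large\bf Sharp rates in the passage from convergence\\ in distribution to uniform convergence}

\vspace{8mm}
{\footnotesize
\noindent{\bf Abstract}
Bogoya, B\"ottcher, and Maximenko showed that convergence in distribution implies uniform
convergence of the quantile functions if the support of the limit is a segment that carries all the
measures. We replace this limit relation by an optimal inequality, and we determine the speed
of convergence in its principal application, the eigenvalues of $n$-by-$n$ Hermitian Toeplitz matrices.
For real symbols with any prescribed concave modulus of continuity, we find the worst-case error up to
absolute constants. For H\"older exponent $\al\in(0,1]$ and H\"older constant $1$, it is asymptotic to
$(\al\log^2n/(2\pi n))^\al$. For real symbols with a H\"older continuous derivative the error is
$O(\log n/n)$, and this order is attained by a $C^\infty$ symbol. We also find the sharp worst-case order
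for the eigenvalues of multilevel Toeplitz matrices with real H\"older symbols, and for the singular
values of one-level Toeplitz matrices with complex H\"older symbols that have a zero.
\par}

\section{Introduction and main results}\label{sec:intro}

Szeg\H{o}'s theorem of 1920 \cite{Szego} describes the eigenvalues of large Hermitian Toeplitz matrices
collectively: they are asymptotically distributed as the values of the symbol.
Bogoya, B\"ottcher, Grudsky, and Maximenko \cite{BBGMmax} observed that it also locates every single
eigenvalue, provided the essential range of the symbol is a segment. The general reason was isolated by
Bogoya, B\"ottcher, and Maximenko \cite[Theorem~1.1]{BBM}: if probability measures $\mu_n$ converge in
distribution to $\Lambda$, and if $\supp\Lambda$ is a segment containing every $\supp\mu_n$, then the
quantile functions converge uniformly. Theorems~1.2 and~1.3 of \cite{BBM} are the versions for
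collections of numbers and for sorted samples of a function. None of these results gives a rate.

The qualitative side of the matter is now well understood. Jylh\"a and Rajala \cite{JR} characterized the
convergence of compactly supported measures in the $L^\infty$ transportation distance, which on the line
is the uniform distance between quantile functions. They also estimated this distance by integral transport
costs. Barbarino et al.\ \cite{BEGMSV} corrected a hypothesis in \cite[Theorem~1.3]{BBM} and extended that
theorem to several variables and to matrix functions. For a continuous Toeplitz symbol with a flat piece,
they report numerically slow convergence. Errors of size $O(1/n)$ are known for special symbols, such as
trigonometric polynomials (Zhu and Wakin \cite[Theorem~I.2]{ZW}) and smooth symbols with just two extrema,
both nondegenerate \cite{BBGMloop,DIK}. Barbarino \cite{Barbarino} gave explicit error bounds in the
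distribution formula for singular values with smooth test functions, and pointed out that indicator
functions remain untreated. We know of no earlier sharp rate for general H\"older or smooth symbols.
This paper supplies such rates, with no assumption on monotonicity, critical points, or level sets.

Let $\mu$ be a Borel probability measure on $\bR$ with bounded support. Put
\[
F_\mu(v)=\mu(-\infty,v],\qquad Q_\mu(p)=\min\{v\colon F_\mu(v)\ge p\}\quad(0<p\le1),
\]
and $Q_\mu(0)=Q_\mu(0^+)=\min\supp\mu$. The quantile function $Q_\mu$ is continuous if and only if
$\supp\mu$ is connected \cite[Section~2]{BBM}. We write
\begin{align*}
D(\mu,\Lambda)&=\sup_{0\le p\le1}|Q_\mu(p)-Q_\Lambda(p)|,\\
\osc_\Lambda(\eta)&=\sup\{Q_\Lambda(p')-Q_\Lambda(p)\colon 0\le p\le p'\le1,\ p'-p\le\eta\}.
\end{align*}
Our first result is elementary. It is the optimal quantitative form of \cite[Theorem~1.1]{BBM} in terms of
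the inequalities that define the L\'evy metric.

\begin{theorem}\label{thm:measures}
Let $\Lambda$ be a Borel probability measure on $\bR$ with bounded support, and let $\eps\ge0$ and
$0\le\eta\le1$. Suppose that $\mu$ is a probability measure supported in
$[Q_\Lambda(0)-\eps,Q_\Lambda(1)+\eps]$ and that
\begin{equation}\label{eq:Levy}
F_\Lambda(v-\eps)-\eta\le F_\mu(v)\le F_\Lambda(v+\eps)+\eta\qquad(v\in\bR).
\end{equation}
Then $D(\mu,\Lambda)\le\eps+\osc_\Lambda(\eta)$. For every choice of $\Lambda,\eps,\eta$, equality holds for
some such~$\mu$.
\end{theorem}

Convergence in distribution means that \eqref{eq:Levy} holds for $\mu_n$ with $\eps=\eta\to0$, and
$\osc_\Lambda(0^+)=0$ if $\supp\Lambda$ is a segment. Thus the theorem of \cite{BBM} is a consequence.

The substantial question is how fast the convergence is for Toeplitz matrices.
Let $\bT=\bR/2\pi\bZ$, let $|x-y|\le\pi$ be the distance on $\bT$, and let $\PP$ be the normalized Lebesgue
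measure. For a bounded function $a$ on $\bT$ with Fourier coefficients $a_l$, put
$T_n(a)=(a_{j-l})_{j,l=1}^n$. Suppose that $a$ is real and continuous. Denote by $Q_a$ the quantile function
of the distribution of $a$ under $\PP$, and number the eigenvalues $\la_j$ in ascending order. The distance $D$
between the normalized eigenvalue counting measure and the distribution of $a$ is
\begin{equation}\label{eq:en}
e_n(a)=\max_{1\le j\le n}\ \max_{\frac{j-1}n\le p\le\frac jn}|\la_j(T_n(a))-Q_a(p)|.
\end{equation}
Theorem~1.2 of \cite{BBM} gives $e_n(a)\to0$.

By a \emph{modulus} we mean a continuous, concave, nondecreasing function $\om\not\equiv0$ on $[0,\infty)$
with $\om(0)=0$. Let $H^\om$ be the class of real functions $a$ on $\bT$ with $|a(x)-a(y)|\le\om(|x-y|)$. Put
\[
I(\de)=\frac1\pi\int_\de^\pi\log\frac{\om(s)}{\om(\de)}\,\frac{ds}s\qquad(0<\de\le\pi).
\]
This function is continuous and nonincreasing. Hence for $n\ge2$ there is a unique $\de_n\in(0,\pi)$ with
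\begin{equation}\label{eq:delta}
n\de_n=\log n+I(\de_n).
\end{equation}
Since $1\le\om(s)/\om(\de)\le s/\de$ in the integral, we have
\begin{equation}\label{eq:range}
\frac{\log n}n\le\de_n\le\frac{\log^2n}n
\end{equation}
for all $n$ beyond an absolute constant. The central result of the paper is the following.

\begin{theorem}\label{thm:modulus}
There are absolute constants $C_0$ and $n_0$ such that the following holds for every modulus $\om$ and every
$n\ge n_0$, with $\gamma_n=C_0\sqrt{\log n/(n\de_n)}\le C_0$.

{\rm(a)} Every $a\in H^\om$ satisfies $e_n(a)\le(1+\gamma_n)\,\om(\de_n)$.

{\rm(b)} The symbol $a_\om(x)=\om(\dist(x,[-\pi/2,\pi/2]))$ belongs to $H^\om$, and for $j=\lfloor n/2\rfloor$,
\[
\la_j(T_n(a_\om))-Q_{a_\om}(j/n)\ge\frac{\om(\de_n)}{1+\gamma_n}.
\]
In particular, if $\om(s)=s^\al$ with $0<\al\le1$, then
\begin{equation}\label{eq:Holder}
\sup_{a\in H^\om}e_n(a)\sim\left(\frac{\al\log^2n}{2\pi n}\right)^\al\qquad(n\to\infty).
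\end{equation}
\end{theorem}

So the worst-case error is always of the order $\om(\de_n)$, and it is asymptotic to $\om(\de_n)$ whenever
$n\de_n/\log n\to\infty$. The symbol $a_\om$ that realizes this does not depend on~$n$.

In view of the results for trigonometric polynomials, one might expect that enough smoothness restores the
rate $1/n$. It turns out that smoothness removes exactly one of the two logarithms.

\begin{theorem}\label{thm:smooth}
{\rm(a)} There are absolute constants $C$ and $n_0$ such that, for every real $a\in C^1(\bT)$ and every $n\ge n_0$,
\[
e_n(a)\le CH_n\frac{\log n}n,\qquad H_n=\sup_{1/n\le s\le\pi}\sigma(s)\log\frac{e\pi}s,
\]
where $\sigma(s)=\max\{|a'(x)-a'(y)|\colon|x-y|\le s\}$. In particular, $e_n(a)=O(\log n/n)$ if $a'$ is
H\"older continuous.

{\rm(b)} There are an even real $a\in C^\infty(\bT)$ and a constant $c>0$ such that, for all large~$n$,
\[
\max_{1\le j\le n}|\la_j(T_n(a))-Q_a(j/n)|\ge c\,\frac{\log n}n.
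\]
\end{theorem}

The same rates govern the approximation by sorted samples.

\begin{corollary}\label{cor:samples}
For each $n$, choose one point in each of the arcs $[2\pi(l-1)/n,2\pi l/n]$, $1\le l\le n$, and let
$v_1\le\dots\le v_n$ be the values of $a$ at these points. Then \eqref{eq:Holder} and both parts of
Theorem~\ref{thm:smooth} remain true for the error $\max_j|\la_j(T_n(a))-v_j|$.
\end{corollary}

The main tool is Proposition~\ref{prop:count}. It estimates the number of eigenvalues below a level by the
measure of a union of arcs, with one correction for each endpoint. Lengthening the arcs gains measure at each
endpoint as well, and therefore the number of arcs drops out of the final bounds.
Several ingredients are borrowed. Weights that are reciprocals of trigonometric polynomials go back to
Bernstein and Szeg\H{o} \cite{SzegoOP}. Counting eigenvalues by comparing $\tr A$ with $\tr A^2$ is Landau's
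device \cite{Landau}. Phase corrections given by conjugate functions occur in \cite{BBGMloop,DIK}.
The squared logarithm is related to the law of Landau and Widom \cite{LW}, by which the number of eigenvalues of a
time and frequency limiting operator in $(\eps,1-\eps)$ grows like a product of two logarithms.

Section~\ref{sec:count} develops the counting estimate, and Section~\ref{sec:proofs} contains the proofs of the
results above. Section~\ref{sec:appl} treats multilevel matrices and singular values. Two explicit symbols are
discussed in Section~\ref{sec:examples}.

\section{Counting the eigenvalues below a level}\label{sec:count}

From now on $C$ denotes positive absolute constants, not always the same, and $n$ exceeds a suitable absolute
constant. We use freely that a modulus is subadditive and that $\om(s)/s$ is nonincreasing. If $\bC^n$ is
identified with the polynomials $g$ of degree less than $n$, then the quadratic form of $T_n(b)$ is
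$\int b(x)|g(e^{ix})|^2\,d\PP(x)$. In particular, $\la_j(T_n(b))$ is monotone in $b$.

We first reduce upper bounds for the error to lower bounds for a counting function. The letter $\PP$ also
stands for the normalized Lebesgue measure on $\bT^k$.

\begin{proposition}\label{prop:reduce}
Let $a$ be real and continuous on $\bT^k$, let $T$ be a Hermitian matrix of order $d$, and let $\eps\ge0$.
Suppose that, for each $t$ in the range of $a$, at least $\min(d,\,d\,\PP\{a\le t\}+1)$ eigenvalues of $T$
do not exceed $t+\eps$. Suppose the same for $-a$ and $-T$. Then $|\la_j(T)-Q_a(p)|\le\eps$ whenever
$(j-1)/d\le p\le j/d$.
\end{proposition}

\begin{proof}
For $t=Q_a(p)$ we have $d\,\PP\{a\le t\}+1\ge dp+1\ge j$, so $\la_j(T)\le Q_a(p)+\eps$. The other bound follows
from $\la_{d+1-j}(-T)=-\la_j(T)$ and $Q_{-a}(1-p)=-Q_a(p)$. The last identity holds for all $p$ because both
sides are continuous.
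\end{proof}

\begin{proposition}\label{prop:arcs}
Let $E\subset\bT$ be closed and nonempty, let $\rho>0$, and put $S=\{x\colon\dist(x,E)\le\rho\}$. Then either
$S=\bT$, or $S$ consists of finitely many, say $K$, disjoint closed arcs and $\PP(S)\ge\PP(E)+K\rho/\pi$.
\end{proposition}

\begin{proof}
Let $S\ne\bT$. Each component of $S$ contains a point of $E$ together with its $\rho$-neighborhood, so it has
length at least $2\rho$. Its endpoints are at distance $\rho$ from $E$. Its two open end pieces of length $\rho$
are therefore disjoint from each other and from $E$.
\end{proof}

The conjugate function of a real Lipschitz function $u$ on $\bT$ is
\begin{equation}\label{eq:conj}
\tilde u(x)=\frac1{2\pi}\int_0^\pi\bigl(u(x-s)-u(x+s)\bigr)\cot\frac s2\,ds.
\end{equation}
Note that $\tilde u$ is odd if $u$ is even, and that $0\le\cot(s/2)\le2/s\le\cot(s/2)+1$ on $(0,\pi]$.

\begin{proposition}\label{prop:conj}
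Let $u$ have Lipschitz constant at most $2n$, and let $x\in\bT$ and $1/n\le r\le\pi$. Suppose that
$|u(x-s)-u(x+s)|$ is at most $A_1$ for $0<s\le r$ and at most $A_2$ for $r<s\le\pi$. Then the contributions of
$(0,r)$ and $(r,\pi)$ to \eqref{eq:conj} are bounded in absolute value by
\[
\frac{4+A_1\log(nr)}\pi\qquad\text{and}\qquad\frac{A_2\log(\pi/r)}\pi .
\]
\end{proposition}

\begin{proof}
Use $\cot(s/2)\le2/s$, and for $s<1/n$ use $|u(x-s)-u(x+s)|\le4ns$.
\end{proof}

Call a function $w\colon\bT\to(0,\infty)$ \emph{$n$-moderate} if
\[
w(x)\le(1+n|x-y|)\,w(y)\qquad(x,y\in\bT).
\]
Then $1/w$ is also $n$-moderate. The function $u=\log w$ has Lipschitz constant at most $n$ and oscillation at
most $\log(1+\pi n)$, so Proposition~\ref{prop:conj} gives $|\tilde u|\le C\log^2n$.
If $f\ge1/n$ has Lipschitz constant at most $1$, then $f$ is $n$-moderate, and so is $\om\circ f$ for every
modulus $\om$.

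For $r\in\bN$, let $J_r(s)$ be the multiple of $(\sin(ls/2)/\sin(s/2))^4$, $l=\lfloor r/2\rfloor+1$, with mean
value $1$. This is Jackson's kernel. It is a nonnegative trigonometric polynomial of degree at most $r$, and
$\int|s|J_r(s)\,d\PP(s)\le C/r$.

\begin{proposition}\label{prop:count}
There is an absolute constant $C_*$ with the following property. Let $w$ be $n$-moderate and $u=\log w$.
Let $S$ be the union of $K\ge1$ disjoint arcs, the $i$th of which runs from $x_i$ to $y_i$ in the positive
direction. Put
\[
\Phi=n\PP(S)+\frac1{2\pi}\sum_{i=1}^K\bigl(\tilde u(y_i)-\tilde u(x_i)\bigr).
\]
Let $b$ be real and continuous, and let $\ka\ge1$.

{\rm(a)} If $b\le-w$ on $S$ and $b\le\ka w$ off $S$, then $T_n(b)$ has at least $\Phi-C_*\ka K\log n$ negative
eigenvalues.

{\rm(b)} If $b\ge-\ka w$ on $S$ and $b\ge w$ off $S$, then $T_n(b)$ has at most $\Phi+C_*\ka K\log n$ nonpositive
eigenvalues.
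\end{proposition}

\begin{proof}
First step. We replace $1/w$ by the trigonometric polynomial $\tau=J_n*(1/w)$. It is $n$-moderate, being an
average of $n$-moderate functions. Moreover,
\[
\int\frac{J_n(s)}{1+n|s|}\,d\PP(s)\le w\tau\le\int(1+n|s|)J_n(s)\,d\PP(s).
\]
Applying Jensen's inequality on the left, we get $C_1^{-1}\le w\tau\le C_1$ with an absolute constant $C_1$.
Put $v=-\log\tau$. Then $|v-u|\le\log C_1$, and $v-u$ has Lipschitz constant at most $2n$.
Proposition~\ref{prop:conj} with $r=\pi$ gives
\begin{equation}\label{eq:uv}
|\tilde v-\tilde u|\le C\log n.
\end{equation}

Second step. By the Fej\'er--Riesz theorem, $\tau(x)=|q(e^{ix})|^2$, where $q$ is a polynomial of degree at most
$n$ with $q(0)>0$ and with no zeros in the closed unit disk. The function
$B(z)=z^n\overline{q(1/\bar z)}/q(z)$ is a Blaschke product of degree $n$. Since $\arg q$ is conjugate to
$\log|q|=-v/2$,
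\[
B(e^{ix})=e^{i\varphi(x)},\qquad\varphi(x)=nx+\tilde v(x).
\]
Consider the subspace $\mathcal H=\{g/q\colon\deg g<n\}$ of the Hardy space $H^2$. For $f\in H^2$, the function
$Bf\,\overline{g/q}=fz^n\bar g/q$ on the circle belongs to $zH^2$ and so has mean zero. Hence
$\mathcal H\perp BH^2$, and comparing dimensions we get $\mathcal H=H^2\ominus BH^2$. The orthogonal projection
of $L^2(\PP)$ onto $\mathcal H$ therefore has the kernel
\[
\Pi(x,y)=\frac{1-e^{i(\varphi(x)-\varphi(y))}}{1-e^{i(x-y)}},\qquad\Pi(x,x)=\varphi'(x).
\]
The number $\Pi(x,x)$ is the maximum of $|f(e^{ix})|^2$ over the unit vectors $f\in\mathcal H$. As
$|g(e^{ix})|^2\le n\|g\|_2^2$, it does not exceed $n\max\tau/\min\tau\le Cn^2$. By the Cauchy--Schwarz inequality
and the explicit formula,
\[
|\Pi(x,y)|\le\min\bigl(Cn^2,\pi/|x-y|\bigr).
\]

Third step. Let $A$ be the compression to $\mathcal H$ of multiplication by $\one_S$. Its eigenvalues lie in
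$[0,1]$. We have $\tr A=\int_S\varphi'\,d\PP$, so \eqref{eq:uv} gives
\begin{equation}\label{eq:tr1}
|\tr A-\Phi|\le CK\log n.
\end{equation}
Since $\PP\{x\in S\colon x+s\notin S\}\le K|s|/(2\pi)$, we also have
\begin{align}
\tr(A-A^2)&=\int_S\int_{\bT\setminus S}|\Pi(x,y)|^2\,d\PP(y)\,d\PP(x)\notag\\
&\le CK\int_0^\pi s\min(n^4,s^{-2})\,ds\le CK\log n.\label{eq:tr2}
\end{align}
Put $\eta=1/(1+\ka C_1^2)$. Every eigenvalue $\la\le1-\eta$ of $A$ satisfies $\la\le\la(1-\la)/\eta$. So the
number of eigenvalues greater than $1-\eta$ is at least $\tr A-\tr(A-A^2)/\eta$. Let $f=g/q$ be a unit vector in
the span of the corresponding eigenvectors. Under the hypothesis of (a),
\[
\int b|g|^2\,d\PP=\int b\tau|f|^2\,d\PP<-\frac{1-\eta}{C_1}+\ka C_1\eta=0.
\]
The minimax principle, \eqref{eq:tr1}, and \eqref{eq:tr2} now yield (a).

In the same way, $A$ has at least $n-\tr A-\tr(A-A^2)/\eta$ eigenvalues less than $\eta$. Under the hypothesis
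of (b), every unit vector $g/q$ in the corresponding span satisfies
$\int b|g|^2\,d\PP>(1-\eta)/C_1-\ka C_1\eta=0$. This proves (b).
\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:measures}]
For $0<p\le1$, the inequalities $Q(p)\le v$ and $p\le F(v)$ are equivalent. If $p+\eta\le1$, then
\eqref{eq:Levy} gives $F_\mu(Q_\Lambda(p+\eta)+\eps)\ge p$. If $p>\eta$, it gives
$F_\Lambda(Q_\mu(p)+\eps)\ge p-\eta$. Using the hypothesis on $\supp\mu$ in the remaining cases, we obtain
\[
Q_\Lambda(\max(p-\eta,0))-\eps\le Q_\mu(p)\le Q_\Lambda(\min(p+\eta,1))+\eps\qquad(0<p\le1).
\]
Thus $|Q_\mu(p)-Q_\Lambda(p)|\le\eps+\osc_\Lambda(\eta)$ for $p>0$, and for $p=0$ by passing to the limit.

For equality, put $G(p)=Q_\Lambda(\min(p+\eta,1))+\eps$, and let $\mu$ be the image of Lebesgue measure on $(0,1]$
under $G$. The support condition is clear. From $G\ge Q_\Lambda$ we get $F_\mu\le F_\Lambda$. Also $G(p)\le v$
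whenever $0<p\le F_\Lambda(v-\eps)-\eta$. Hence \eqref{eq:Levy} holds. As $G$ is nondecreasing and left continuous,
$Q_\mu=G$ on $(0,1]$ and $Q_\mu(0)\ge G(0)$. So $D(\mu,\Lambda)\ge\eps+\osc_\Lambda(\eta)$.
\end{proof}

In the rest of this section, $h=\log n/n$.

\begin{proof}[Proof of Theorem~\ref{thm:modulus}]
Write $\de=\de_n$ and $\ka=\sqrt{\de/h}\ge1$, so that $\gamma_n=C_0/\ka$.

\smallskip
First step: the upper bound. Put $M=\pi C_*$ and $\rho=\de+M\ka h=(1+M/\ka)\de$. We verify the hypothesis of
Proposition~\ref{prop:reduce} with
\[
\eps=\om(\rho)+\frac{\om(\de)}\ka\le\Bigl(1+\frac{M+1}\ka\Bigr)\om(\de).
\]
Since $H^\om=-H^\om$, it is enough to treat $a$. Take $t$ in the range of $a$, and put $E=\{a\le t\}$ and
$S=\{x\colon\dist(x,E)\le\rho\}$. Then
\[
a(x)\le t+\om(\rho)+\om(\dist(x,S))\qquad(x\in\bT).
\]
If $S=\bT$, all eigenvalues are at most $t+\eps$. Otherwise $S$ consists of $K$ arcs as in
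Proposition~\ref{prop:arcs}. The functions
\[
w(x)=\om\bigl(\max(\de,\dist(x,S))\bigr),\qquad b=\ka(a-t-\eps)
\]
satisfy the hypotheses of Proposition~\ref{prop:count}(a). If $z$ is an endpoint of $S$, then both $u(z-s)$ and
$u(z+s)$ lie between $\log\om(\de)$ and $\log\om(\max(\de,s))$. Hence $|\tilde u(z)|\le I(\de)$ by \eqref{eq:conj}.
By \eqref{eq:delta}, the number of eigenvalues of $T_n(a)$ below $t+\eps$ is therefore at least
\[
n\PP(E)+\frac K\pi\bigl(n\rho-I(\de)\bigr)-C_*\ka K\log n=n\PP(E)+\frac{K\log n}\pi\ge n\PP(E)+1.
\]
This proves (a) if $C_0\ge M+1$.

\smallskip
Second step: the lower bound for large $\ka$. Let $a=a_\om$ and $j=\lfloor n/2\rfloor$. Subadditivity gives
$a\in H^\om$, and $Q_a(j/n)=0$ because $a\ge0$ vanishes on half of the circle. Let $M'\ge1$ be an absolute
constant to be chosen, and suppose that $\ka\ge\ka_0:=2(M'+1)$. This time put
\[
\rho=\de-M'\ka h=(1-M'/\ka)\de,\qquad y=\frac\pi2+\rho,\qquad\la=\Bigl(1-\frac1\ka\Bigr)\om(\rho).
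\]
By \eqref{eq:range}, $1/n\le\rho\le\de\le1/2$. Take $S=[-y,y]$, $w=\max(a,\om(\rho))$, and $b=\ka(a-\la)$.
The weight $w$ is $n$-moderate. On $S$ we have $b\ge-\ka\la\ge-\ka w$. Off $S$ we have $w=a\ge\om(\rho)$, and so
$b\ge w$. Thus Proposition~\ref{prop:count}(b) applies.

For $0<s\le1$,
\[
u(y+s)-u(y-s)=\log\frac{\om(\rho+s)}{\om(\rho)}\ge\max\Bigl(0,\log\frac{\om(s)}{\om(\de)}\Bigr).
\]
The interval $(1,\pi)$ contributes at most $C\log n$ in absolute value to each of $\tilde u(y)$ and $I(\de)$.
Replacing $\cot(s/2)$ by $2/s$ also costs at most $C\log n$. Hence
\[
\tilde u(y)=-\tilde u(-y)\le-I(\de)+C\log n.
\]
The number of eigenvalues of $T_n(a)$ that do not exceed $\la$ is thus at most
\[
\frac n2+\frac{n\rho-I(\de)}\pi+C\ka\log n\le\frac n2+\Bigl(C-\frac{M'}\pi\Bigr)\ka\log n,
\]
with constants $C$ independent of $M'$. Fix $M'$ so that the last bracket is at most $-1$. The number in
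question is then less than $j$, and consequently
\begin{equation}\label{eq:lower}
\la_j(T_n(a_\om))>\la\ge\Bigl(1-\frac{M'+1}\ka\Bigr)\om(\de)\ge\frac{\om(\de)}{1+\ka_0/\ka}\ge\frac{\om(\de)}2.
\end{equation}
This is (b) in the present case, provided $C_0\ge\ka_0$.

\smallskip
Third step: the lower bound for $\ka<\ka_0$. Put $L=\ka_0^2$ and $\Gamma=Le^{2\pi L}$, and consider the modulus
\[
\om_1(s)=\om(h)\min\Bigl(\frac s{\Gamma h},1\Bigr)\le\om(s).
\]
Let $I_1$ and $\de'$ be its integral and its root of \eqref{eq:delta}. For $n$ beyond an absolute constant,
$\log(\pi/(\Gamma h))\ge\frac12\log n$, whence
\[
I_1(Lh)\ge\frac1\pi\log\frac\Gamma L\,\log\frac\pi{\Gamma h}\ge L\log n=nLh.
\]
So $\de'\ge Lh$, and the second step applies to $\om_1$. Since $\de<Lh$, \eqref{eq:lower} gives
\[
\la_j(T_n(a_\om))\ge\la_j(T_n(a_{\om_1}))\ge\frac{\om_1(Lh)}2=\frac{L\,\om(h)}{2\Gamma}\ge\frac{\om(\de)}{2\Gamma}.
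\]
This is (b), provided $C_0\ge2\Gamma\ka_0$.

\smallskip
Finally, for $\om(s)=s^\al$ we have $I(\de)=\frac\al{2\pi}\log^2(\pi/\de)$, and $\log(\pi/\de_n)\sim\log n$ by
\eqref{eq:range}. Hence $n\de_n\sim\frac\al{2\pi}\log^2n$ and $\gamma_n\to0$, which proves \eqref{eq:Holder}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
(a) If $H_n=0$, then $a$ is constant. So we may assume that $H_n=1$. As $a'$ has a zero,
$|a'|\le\sigma(\pi)\le1$. Put $\eps=Mh$, where the absolute constant $M\ge1$ will be chosen below. We verify the
hypothesis of Proposition~\ref{prop:reduce} with $2\eps$ in place of $\eps$. Again it is enough to treat~$a$.

Take $t$ in the range of $a$ and put $E=\{a\le t\}$. If $a<t+\eps$ everywhere, there is nothing to prove.
Otherwise let $S$ be the union of those components of $\{a<t+\eps\}$ that meet $E$. By compactness there are
finitely many of them, say $K$. The functions
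\[
w=|a-t|+\eps,\qquad b=2(a-t-2\eps)
\]
satisfy the hypotheses of Proposition~\ref{prop:count}(a) with $\ka=2$.

For each of the $2K$ ends $z$ of the arcs, move from $z$ into the arc until the first point of $E$ is reached.
Write the length of this piece as $R_z\eps$. Along the piece, $a$ passes from $t+\eps$ to $t$. Hence $R_z\ge1$, and
the piece contains a point $\xi$ with $|a'(\xi)|=1/R_z$. The open pieces are disjoint from each other and from
$E$, so
\begin{equation}\label{eq:gain}
n\PP(S)\ge n\PP(E)+\frac{M\log n}{2\pi}\sum_zR_z.
\end{equation}
We claim that, for $n$ beyond a bound depending only on $M$,
\begin{equation}\label{eq:phase}
|\tilde u(z)|\le CR_z\log n,
\end{equation}
with $C$ independent of $M$. If $R_z\ge\frac14\log n$, this follows from $|\tilde u|\le C\log^2n$. Otherwise put
$r=\pi e^{1-2R_z}\in[n^{-1/2},\pi]$. Then $\sigma(r)\le1/(2R_z)$, and $|\xi-z|\le M\log^2n/n\le r/2$ for large $n$.
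Thus on $[z-r/2,z+r/2]$ the derivative has constant sign and $1/(2R_z)\le|a'|\le3/(2R_z)$. For $0<s\le r/2$, the
two numbers $|a(z\pm s)-a(z)|$ are therefore within a factor $3$ of each other. Since $a(z)=t+\eps$, the weight
$w$ is within a factor $2$ of $|a-a(z)|+\eps$. It follows that $|u(z-s)-u(z+s)|\le\log12$ for $s\le r/2$.
Proposition~\ref{prop:conj} gives
\[
|\tilde u(z)|\le C\log n+C\log n\,\log(2\pi/r),
\]
which implies \eqref{eq:phase}.

By \eqref{eq:gain}, \eqref{eq:phase}, and $K\le\sum_zR_z$, the number of eigenvalues of $T_n(a)$ below $t+2\eps$
is at least
\[
n\PP(E)+\Bigl(\frac M{2\pi}-C\Bigr)\log n\sum_zR_z.
\]
For a sufficiently large absolute constant $M$ this exceeds $n\PP(E)+1$, as required.

\smallskip
(b) Let $\vartheta\in(0,1)$, to be chosen below, and put $z_0=1+\vartheta$. Define $a(x)=0$ for $|x|\le1$ and
\[
a(x)=c_1(\cos z_0-\cos x)\exp\Bigl(-\frac1{\cos1-\cos x}\Bigr)\qquad(1<|x|\le\pi),
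\]
with $c_1>0$ so small that $|a'|\le1$. This is an even $C^\infty$ function. It is negative for $1<|x|<z_0$ and
positive for $z_0<|x|\le\pi$, and $c:=a'(z_0)>0$.

Put $\eps=ch$. For large $n$, the set $S=\{a\le2\eps\}$ is an arc $[-z,z]$ with $z=z_0+(2+o(1))h$, and the
functions $w=|a|+\eps$ and $b=3(a-\eps)$ satisfy the hypotheses of Proposition~\ref{prop:count}(b) with $\ka=3$.

Fix $r\in(0,\vartheta/2)$ such that $c/2\le a'\le3c/2$ on $[z_0-2r,z_0+2r]$. The weight $w$ is within a factor
$3$ of $|a-a(z)|+\eps$. As in part (a), we get $|u(z-s)-u(z+s)|\le\log27$ for $s\le r$ and large $n$. Thus
$(0,r)$ contributes at most $C\log n$ to $\tilde u(z)$, with $C$ independent of $\vartheta$.

On $(r,\pi)$ the quotient $(u(z-s)-u(z+s))/\log n$ is uniformly bounded. The point $z_0+s$ never lies in the flat
piece $[-1,1]$ modulo $2\pi$, while $z_0-s$ lies there exactly when $\vartheta\le s\le2+\vartheta$. Since
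$\log\eps\sim-\log n$, the quotient tends to $-\one_{(\vartheta,2+\vartheta)}(s)$ for almost every $s$. By dominated
convergence,
\[
\limsup_{n\to\infty}\frac{\tilde u(z)}{\log n}\le C-G(\vartheta),\qquad
G(\vartheta)=\frac1{2\pi}\int_\vartheta^{2+\vartheta}\cot\frac s2\,ds.
\]
So the number of eigenvalues of $T_n(a)$ that do not exceed $\eps$ is at most
\[
\frac{nz+\tilde u(z)}\pi+3C_*\log n\le\frac{nz_0}\pi+\Bigl(C-\frac{G(\vartheta)}\pi+o(1)\Bigr)\log n,
\]
again with $C$ independent of $\vartheta$. As $G(\vartheta)\to\infty$ for $\vartheta\to0$, we can fix $\vartheta$ with
$G(\vartheta)/\pi\ge C+1$. For $j=\lfloor nz_0/\pi\rfloor$ and large $n$, we then have $\la_j(T_n(a))>\eps$. On the
other hand, $\PP\{a\le0\}=z_0/\pi$, so $Q_a(j/n)\le0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:samples}]
Let $a\in H^\om$. The step function that equals the chosen sample on each arc differs from $a$ by at most
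$\om(2\pi/n)$, and its quantile function equals $v_j$ at $j/n$. Hence $|v_j-Q_a(j/n)|\le\om(2\pi/n)$. This is of
smaller order than the rates in question. It remains to note that the lower bounds in
Theorems~\ref{thm:modulus} and~\ref{thm:smooth} were proved at nodes $j/n$.
\end{proof}

\section{Applications to Toeplitz-like matrices}\label{sec:appl}

For a function $f$ on $\bT$, let $\mathcal C_n(f)$ be the circulant matrix whose $(j,j')$ entry is
$\frac1n\sum_{l=1}^nf(2\pi l/n)e^{-2\pi il(j-j')/n}$. It is diagonal in the discrete Fourier basis, with
eigenvalues $f(2\pi l/n)$.

\subsection*{Multilevel Toeplitz matrices}

Let $m_1,\dots,m_k\in\bN$, $m=\min_im_i$, and $d=m_1\cdots m_k$. The $k$-level Toeplitz matrix $T(a)$ of order $d$
is the matrix of the form $\int_{\bT^k}a|g|^2\,d\PP$ on the polynomials $g$ of degree less than $m_i$ in the $i$th
variable. We give $\bT^k$ the distance $|x-y|=\max_i|x_i-y_i|$.

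\begin{theorem}\label{thm:multi}
For each $k$ there is a constant $C(k)$ with the following property. If $m\ge C(k)$, $\om$ is a modulus, and
$a\colon\bT^k\to\bR$ satisfies $|a(x)-a(y)|\le\om(|x-y|)$, then
\[
\max_{1\le j\le d}|\la_j(T(a))-Q_a(j/d)|\le C(k)\,\om\Bigl(\frac{\log^2m}m\Bigr).
\]
For $\om(s)=s^\al$, $0<\al\le1$, the order of this bound is sharp as $m\to\infty$.
\end{theorem}

We use a theorem of Karnik, Zhu, Wakin, Romberg, and Davenport \cite[Theorem~1]{KZWRD}. Call the arcs of length
$2\pi/n$ centered at the points $2\pi l/n$ \emph{cells}. Their theorem includes the following statement. If
$\Delta\ne\bT$ is an arc centered at $0$ that consists of an odd number of cells, and if $0<\eta<1/2$, then
$T_n(\one_\Delta)-\mathcal C_n(\one_\Delta)$ is the sum of a matrix of norm at most $\eta$ and a matrix of rank at
most $(4\pi^{-2}\log(8n)+6)\log(15/\eta)$.
A rotation by one cell conjugates both matrices by the same diagonal unitary matrix, and an arc with an even number
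of cells splits into two arcs with odd numbers. So for every arc $\Delta\ne\bT$ made of cells,
\begin{equation}\label{eq:lowrank}
T_n(\one_\Delta)-\mathcal C_n(\one_\Delta)=R+Z,\quad\rank R\le C\log n\,\log(1/\eta),\quad\|Z\|\le\eta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
Put $\eta=m^{-k-2}$ and $N=\lfloor m/(M\log^2m)\rfloor$, where $M\ge1$ depends only on $k$, and $m$ is large in
terms of $k$. Since $x/\log x$ increases for $x\ge3$, we have $m_i/N\ge M\log m_i\log m$. Hence for $n=m_i$ the
rank in \eqref{eq:lowrank} is at most $\theta m_i/N$, where $\theta=C(k+2)/M$. Fix $M$ so that
$k\,3^{k-1}\theta\le2^{-k-1}$.

Divide the $i$th circle into $N$ arcs, each made of between $m_i/(2N)$ and $2m_i/N$ cells. The products of these
arcs will be called boxes. Take $t$ in the range of $a$ and put $E=\{a\le t\}$. Let $S_0$ be the union of the
boxes that meet $E$. Let $S$ arise from $S_0$ by adding all boxes that share a face with a box of $S_0$, and let
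$\nu$ be the number of boxes added. Then
\begin{equation}\label{eq:boxes}
\PP(S)\ge\PP(E)+\frac\nu{(2N)^k},\qquad a\le t+\om(8\pi/N)+\om(\pi)\one_{\bT^k\setminus S}.
\end{equation}
If $S=\bT^k$, all eigenvalues are at most $t+\om(8\pi/N)$. So assume $S\ne\bT^k$; then $1\le\nu\le m^k$.

For $0\le i\le k$, let $U_i$ be the sum, over the boxes $\Delta_1\times\dots\times\Delta_k$ of $S$, of the matrices
\[
\mathcal C_{m_1}(\one_{\Delta_1})\otimes\dots\otimes\mathcal C_{m_i}(\one_{\Delta_i})\otimes
T_{m_{i+1}}(\one_{\Delta_{i+1}})\otimes\dots\otimes T_{m_k}(\one_{\Delta_k}).
\]
Then $U_0=T(\one_S)$, and $U_k$ is an orthogonal projection of rank $d\,\PP(S)$. To estimate $U_{i-1}-U_i$, group
the boxes of $S$ into maximal rows in the $i$th direction. A row that goes around the whole circle contributes
zero. Every other row ends in a box outside $S_0$, so there are at most $\nu$ such rows.

Each of these rows contributes a tensor product of $k$ matrices of norm at most $1$. By \eqref{eq:lowrank}, the
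$i$th factor is within $\eta$ of a matrix of rank at most $\theta m_i/N$. For $l\ne i$, the $l$th factor is within
$\eta$ of a matrix of rank at most $3m_l/N$. The product is therefore within $(1+\eta)^k-1\le2^k\eta$ of a matrix
of rank at most $3^{k-1}\theta d/N^k$. Summing over the rows and over $i$, we get
\[
T(\one_S)=U_k+R+Z,\qquad\rank R\le\frac{\nu d}{2(2N)^k},\qquad\|Z\|\le k\nu2^k\eta\le\frac1m.
\]
By \eqref{eq:boxes}, the intersection of the range of $U_k$ with $\ker R$ has dimension at least
$d\,\PP(E)+\nu d/(2(2N)^k)\ge d\,\PP(E)+1$. Its unit vectors $g$ satisfy $\int_S|g|^2\,d\PP\ge1-1/m$, and hence
\[
\int a|g|^2\,d\PP\le t+\om(8\pi/N)+\frac{\om(\pi)}m\le t+C(k)\,\om\Bigl(\frac{\log^2m}m\Bigr).
\]
The same argument applies to $-a$, and Proposition~\ref{prop:reduce} gives the bound.

For sharpness, take $a(x)=a_\om(x_i)$ with $m_i=m$. The eigenvalues of $T(a)$ are those of $T_m(a_\om)$, each
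repeated $d/m$ times, so Theorem~\ref{thm:modulus}(b) applies.
\end{proof}

\subsection*{Singular values}

Let $s_1\le\dots\le s_n$ denote singular values. If a continuous symbol $a$ has a zero, then the range of $|a|$ is
$[0,\|a\|_\infty]$. This is the condition under which uniform convergence of the singular values is proved in
\cite{BBGMmax,BBM}. The worst-case rate here is the one delivered by Theorem~\ref{thm:measures} and approximation by
band matrices. For H\"older symbols it is much slower than \eqref{eq:Holder}.

\begin{theorem}\label{thm:sing}
There are absolute constants $C$ and $n_0$ such that the following holds for every modulus $\om$ and every
$n\ge n_0$. If $a\colon\bT\to\bC$ has a zero and satisfies $|a(x)-a(y)|\le\om(|x-y|)$, then
\[
\max_{1\le j\le n}|s_j(T_n(a))-Q_{|a|}(j/n)|\le C\om(n^{-1/2}).
\]
For some such $a$, depending on $n$, the left-hand side is at least $\om(n^{-1/2})/8$.
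\end{theorem}

\begin{proof}
Let $\Lambda$ be the distribution of $|a|$, and let $\mu$ be the normalized counting measure of the singular values.
Then $\supp\mu\subset\supp\Lambda$. Put $r=\lceil\sqrt n\rceil$ and $b=J_r*a$. By Jensen's inequality,
$\|a-b\|_\infty\le C\om(1/r)$, and this also bounds $\|T_n(a)-T_n(b)\|$. The matrices $T_n(b)$ and $\mathcal C_n(b)$
differ only in two corners of size $r$, so the counting functions of their singular values differ by at most $2r$.
The singular values of $\mathcal C_n(b)$ are the numbers $|b(2\pi l/n)|$. Their normalized counting measure is the
distribution of a step function within $C\om(1/r)$ of $|a|$. Altogether, \eqref{eq:Levy} holds with
$\eps=C\om(1/r)$ and $\eta=2r/n$.

For $p<p'$, Proposition~\ref{prop:arcs} shows that the $\pi(p'-p)$-neighborhood of $\{|a|\le Q_\Lambda(p)\}$ has
measure at least $p'$. Hence $\osc_\Lambda(\eta)\le\om(\pi\eta)$, and Theorem~\ref{thm:measures} gives the upper bound.

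For the lower bound, put $\psi(x)=\min(1,\sqrt n\,|x|)$ for $|x|\le\pi$ and $f(x)=e^{2irx}\psi(x)$. Then
$|f(x)-f(y)|\le5\min(1,\sqrt n\,|x-y|)$, so $a=\om(n^{-1/2})f/5$ is admissible. We have $Q_{|f|}(r/n)=1$. Write
\[
T_n(f)=T_n(e^{2irx})-T_n\bigl(e^{2irx}(1-\psi)\bigr).
\]
The first matrix on the right has a kernel of dimension $2r$. The squared Frobenius norm of the second is at most
$n\|1-\psi\|_2^2=\sqrt n/(3\pi)\le r/9$, so its norm is at most $1/3$ on a subspace of codimension $r$. Therefore
$s_r(T_n(f))\le1/3$, and the error for $a$ at $j=r$ is at least $\frac2{15}\om(n^{-1/2})$.
\end{proof}

\section{Examples}\label{sec:examples}

\begin{example}\label{ex:ramp}
Let $a_1(x)=\max(|x|-\pi/2,0)$ for $|x|\le\pi$. This symbol is even, piecewise linear, and nondecreasing on
$[0,\pi]$, and $Q_{a_1}(p)=\pi\max(p-1/2,0)$. By Theorem~\ref{thm:modulus},
\[
e_n(a_1)\sim\la_{\lfloor n/2\rfloor}(T_n(a_1))\sim\frac{\log^2n}{2\pi n}.
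\]
Thus one flat piece already produces the asymptotically largest error possible for Lipschitz constant $1$.
Oscillations of the symbol cannot increase the leading term.
\end{example}

\begin{example}
The estimate of Theorem~\ref{thm:smooth}(a) is also sharp at the intermediate powers of the logarithm.
Let $0<\beta\le1$ and
\[
a(x)=G\bigl(\max(-\cos x,0)\bigr),\qquad G(t)=\int_0^t\Bigl(\log\frac{e^2}s\Bigr)^{-\beta}ds.
\]
The derivative $G'$ is increasing and concave on $[0,1]$, with $G'(0)=0$. Hence
$\sigma(s)\le C(\log(e\pi/s))^{-\beta}$ and $H_n\le C(\log n)^{1-\beta}$. In the other direction, convexity of $G$
gives
\[
a\ge G'(1/n)\Bigl(\frac2\pi a_1-\frac1n\Bigr),
\]
while $Q_a=0$ on $[0,1/2]$. Theorem~\ref{thm:smooth}(a) and Example~\ref{ex:ramp} show that $e_n(a)$ has the exact
order $(\log n)^{2-\beta}/n$.
\end{example}

\end{document}
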